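# The Price of Prior-Free Intrusion Detection with Unequal Costs and a Common Attack Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of $N$ initially healthy components that are attacked independently under one common law. In each slot, $K$ components can be probed and repaired. Liu and Zhao showed that, when all components have the same cost, a policy that does not know the law is optimal over every time horizon. We determine how far this guarantee extends to known costs that differ by a factor of at most $\Delta$. Our measure is the best worst-case ratio, over all laws and horizons, to a policy that knows the law. For arbitrary laws and $K$ dividing $N$, the ratio lies between $(1-K/N)\Delta$ and $\Delta$, so cost-blind round robin is essentially the best possible. For concave laws it is $(1+o(1))\ln X/\ln\ln X$ as $X=\min\{N/K,\sqrt\Delta\}$ grows. A fixed periodic schedule attains this value, and examples with rare attacks show that no adaptive randomized policy does better. For Markovian attacks, open-loop schedules still lose the same factor, while a policy that reacts to only two alarms has a constant ratio.

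## I. Introduction

An Intrusion Detection System (IDS) that cannot inspect a whole network at once must decide where to spend its probes. The right decision depends on how costly each compromised component is and on how quickly components become compromised. An operator can usually assess the first quantity. The second is set by the attacker and is hard to estimate, especially when successful attacks are rare. Policies that need no model of the attack are therefore valuable. We call them *prior-free*.

Liu and Zhao [1] found such a policy for homogeneous networks. In their model, a component is abnormal with probability $p(t)$ when $t$ slots have passed since its last reset. They proved that cycling through a queue of the components is optimal for every law $p$ and every horizon. For heterogeneous networks they proposed the Whittle index policy, which requires $p$.

In this paper, we ask how much of the prior-free guarantee survives the mildest form of heterogeneity. The components still share one law, but their costs differ, and the IDS knows the costs. The *price* of a class of laws is the smallest factor by which a prior-free policy can be guaranteed to approximate the informed optimum over every horizon, starting from a healthy network.

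### A. Main Results

Three classes of laws appear in [1]: arbitrary laws, concave laws (condition C1 there), and the Markovian laws generated by i.i.d. attacks. Let $\Delta$ bound the ratio of the largest cost to the smallest, and let $X=\min\{N/K,\sqrt\Delta\}$. We obtain the following worst-case prices, with $o(1)$ referring to $X\to\infty$.

| Attack laws | Open-loop policies | All policies |
|---|---|---|
| Arbitrary ($K$ divides $N$) | between $(1-K/N)\Delta$ and $\Delta$ | between $(1-K/N)\Delta$ and $\Delta$ |
| Concave | $(1+o(1))\frac{\ln X}{\ln\ln X}$ | $(1+o(1))\frac{\ln X}{\ln\ln X}$ |
| Markovian | $(1+o(1))\frac{\ln X}{\ln\ln X}$ | at most $140$ |

First, for arbitrary laws, knowing the costs is of almost no use. When $K=1$, the price of each cost vector is exactly its mean divided by its minimum. The policy of [1], started in a random order, attains it (Theorem 1).

Second, for concave laws we find the price with its leading constant (Theorem 2). This is our main result. In large networks, two distinct costs can already force a ratio arbitrarily close to $2$.

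Third, for Markovian laws, feedback is worth an unbounded factor (Theorem 3). For the other two classes it does not change the leading term.

Fourth, we determine what extra probes can buy. Give the prior-free policy $s$ times as many probes as the informed one. For arbitrary laws, fixed $s$ and suitable $N/K$, the price has order $\Delta^{1/s}$. For concave laws it is $(1+o(1))u/\ln u$ as $u=(\ln X)/s$ grows. Hence it stays bounded exactly when $s=\Omega(\ln X)$.

Our lower bounds for adaptive policies use attacks that are rare relative to the horizon. They do not rule out learning a fixed law as the horizon tends to infinity. Sec. V-C discusses their scope.

### B. Related Work

The closest results are the optimality theorems for identical arms in [1], [2]. In the age-of-information literature, serving the oldest source is likewise optimal for all symmetric nondecreasing penalties in suitable symmetric systems [3]. For unequal sources with known penalties, Whittle's index was studied in [4].

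When the cost is linear in the detection delay, memoryless probing at rates proportional to the square roots of the weights is within a factor $2$ of optimal [5], [6]. Both this rule and round robin are prior-free in our setting. Sec. VII shows that both lose a power of $N/K$ under concave laws. Our schedule applies the square-root rule separately inside suitably chosen blocks.

Unknown change rates and unknown age penalties have been treated by online learning [7], [8]. Those papers bound an additive regret, which does not give a ratio valid at every horizon.

One solution can serve many cost functions in several other problems. When each job is served only once, Epstein et al. [9] obtain ratio $4$, or $e$ with randomization, for all monotone functions of the completion times. For single-sink network design, Goel and Post [11] obtain a constant ratio for all concave functions, improving on Goel and Estrin [10]. Theorems 1 and 2 show that neither kind of constant guarantee exists for recurrent probing. A logarithmic price for all monotone functions is known in weighted sampling [12]. We know of no earlier bounds on the prices studied here.

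We borrow two tools. The decomposition of a concave function into the ramps $\min\{t,L\}$ is standard and is used in [10], [11]. The rounding of periods in Lemma 4 follows windows scheduling and bamboo garden trimming [13], [14].

## II. Network Model

There are $N$ components with known costs $c_1\ge\dots\ge c_N>0$. The *spread* of the costs is $c_1/c_N$. In slot $t=1,2,\dots$, component $n$ is healthy ($S_n(t)=0$) or abnormal ($S_n(t)=1$), and the network pays $\sum_n c_nS_n(t)$. The IDS then probes $K<N$ components and sees their states. A probe that finds state $1$ is an *alarm*. We write $M=N/K$.

An *attack law* is a nondecreasing sequence $p(t)\in[0,1]$ with $p(0)=0$. Components evolve independently, and every probe resets the evolution of its component. An abnormal component stays abnormal until it is probed. It is then repaired and is healthy in the next slot. All components are treated as probed and found healthy in slot $0$.

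The *age* $h_n(t)\in\{1,\dots,t\}$ is the time since the last probe of $n$ before slot $t$. The *effective age* $a_n(t)$ equals $h_n(t)-1$ if that probe was an alarm, and $h_n(t)$ otherwise. Given all earlier actions and observations, component $n$ is abnormal in slot $t$ with probability $p(a_n(t))$. This is the model of [1] with a common law.

We use three classes of laws.

- $\mathcal P_{\rm all}$ contains all laws.
- $\mathcal P_{\rm con}$ contains the laws for which $p(t+1)-p(t)$ is nonincreasing on $t\ge0$. Condition C1 of [1] is the strict version of this property.
- $\mathcal P_{\rm iid}$ contains the Markovian laws $p(t)=1-(1-q)^t$ with $0<q<1$.

## III. Competitive Formulation

In this section, we define the price and prove four lemmas that are used throughout.

### A. Prior-Free Policies and Their Price

For a policy $\pi$, a law $p$ and a horizon $T$, let
$$J_n(\pi)=\mathbb E\sum_{t=1}^T S_n(t),\qquad J(\pi)=\sum_n c_nJ_n(\pi).$$
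Let $J^*$ be the minimum of $J$ over policies that use $K$ probes per slot and know $p$ and $T$.

**Definition 1.** A *prior-free* policy may use $N$, $K$, the costs, its observations and a random seed, but not $p$ or $T$. It is *open-loop* if it ignores its observations. Its *ratio* on a class $\mathcal P$ is the least $\alpha\le\infty$ such that $J(\pi)\le\alpha J^*$ for all $p\in\mathcal P$ and all $T$.

Let $s\ge1$ be an integer with $sK\le N$. The *price* $\Gamma_s(\mathcal P;c)$ is the infimum of the ratio over prior-free policies with $sK$ probes per slot. The benchmark $J^*$ always has $K$ probes, so $s=1$ is the equal-resource case. For given $N,K,\Delta$, let $\Gamma_s(\mathcal P)$ be the supremum of the price over cost vectors of spread at most $\Delta$. We write $\Gamma^\circ_s$ when only open-loop policies are allowed. All constants in $O(\cdot)$ are absolute.

### B. Bounding the Cost through Ages

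Define
$$\hat J_n(\pi)=\mathbb E\sum_{t=1}^Tp(h_n(t)),\qquad \hat J(\pi)=\sum_nc_n\hat J_n(\pi).$$

**Lemma 1.** For every policy and law, $J_n\le\hat J_n\le2J_n$. If $p$ is concave, then also $\hat J_n\le J_n+Tp(1)$.

*Proof.* We have $J_n=\mathbb E\sum_tp(a_n(t))\le\hat J_n$. Cut the slots $1,\dots,T$ after each probe of $n$. This produces *runs*, and on a run of length $\ell$ the age takes the values $1,\dots,\ell$. The sum of $p(h_n)-p(a_n)$ over a run is zero unless the run follows an alarm. In that case it telescopes to $p(\ell)\le1$. Every alarm occurs in an abnormal slot, so the expected number of alarms is at most $J_n$. Thus $\hat J_n\le2J_n$. The last claim follows from $p(h)-p(h-1)\le p(1)$. ∎

For a set $B$ of components, put $C(B)=\sum_{n\in B}c_n$ and $A(B)=\sum_{n\in B}\sqrt{c_n}$. For a fixed sequence of probes and a real $L\in[1,T]$, put
$$H_L(B)=\sum_{t=1}^T\sum_{n\in B}c_n\min\{h_n(t),L\}.$$
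We omit $B$ when it is the whole network. Note that $H_L(B)\ge TC(B)$.

**Lemma 2.** (a) Suppose that $K$ probes are used per slot. In any set of components, the $j$-th smallest age in slot $t$ is at least $\min\{t,\lceil j/K\rceil\}$. Moreover,
$$H_L\ge\frac T2\sum_nc_n\min\{n/K,L\}.\tag{1}$$
(b) If a nonempty set $B$ receives $v$ probes in slots $1,\dots,T$, then
$$H_L(B)\ge\frac{T\,A(B)^2}{2v/T+3|B|/L}.\tag{2}$$
For a random sequence of probes, (2) holds with $\mathbb EH_L(B)$ and $\mathbb Ev$.

*Proof.* (a) For $i<t$, at most $Ki$ components have age at most $i$. This proves the first claim. By the rearrangement inequality, slot $t$ contributes at least $\sum_nc_n\min\{t,n/K,L\}$ to $H_L$. For $y\le T$ we have $\min\{t,y\}\ge ty/T$. Summing over $t$ gives (1).

(b) A run of length $\ell$ satisfies
$$\sum_{k=1}^\ell\min\{k,L\}\ge\int_0^\ell\min\{x,L\}\,dx\ge\frac{\ell^2}{2+\ell/L}.$$
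The last step is clear for $\ell\le L$. For $\ell>L$ it is the inequality $(\ell-L/2)(\ell+2L)\ge\ell^2$. The components of $B$ have at most $v+|B|$ runs, and the runs of each component have total length $T$. The Cauchy–Schwarz inequality over all these runs gives
$$H_L(B)\ge\frac{T^2A(B)^2}{2(v+|B|)+|B|T/L}.$$
Since $L\le T$, this implies (2). The random case follows from Jensen's inequality. ∎

For a prior-free policy $\pi$, let $\pi^\circ$ be the open-loop policy obtained by telling $\pi$ that every probed component is healthy.

**Lemma 3.** If $\pi$ uses $sK$ probes per slot and $p\le\eta$, then $J(\pi)\ge(1-sKT\eta)\,\hat J(\pi^\circ)$.

*Proof.* Condition on the seed. With probability at least $1-sKT\eta$, no alarm occurs before slot $t$. On that event, the effective ages under $\pi$ equal the ages $h_n^\circ(t)$ under $\pi^\circ$. The conditional expected cost of slot $t$ is then $\sum_nc_np(h^\circ_n(t))$. Sum over $t$ and average over the seed. ∎

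### C. Periodic Schedules

**Lemma 4.** Let $b\ge3$ and $1\le K'\le N$ be integers, and let $\varepsilon=1/b$. Suppose that some of the components are given targets $\tau_n\ge b^3$ with $\sum1/\tau_n\le(1-\varepsilon)K'$. Then there is a deterministic periodic schedule with $K'$ probes per slot under which each of these components satisfies
$$\frac1T\sum_{t=1}^Th_n(t)\le(1+2\varepsilon)\frac{\tau_n}2\qquad\text{for every }T.$$

*Proof.* Split the probes into $b^2K'$ channels, each offering one probe every $b^2$ slots. Round $\tau_n/b^2$ up to the nearest number $j2^e$ with integers $b\le j<2b$ and $e\ge0$. This increases it by a factor of at most $1+\varepsilon$.

Treat each $j$ separately, taking its components in increasing order of $e$. Give each component a free residue class modulo $j2^e$ in the current channel, and open a new channel only when the current one is full. This is possible because every earlier modulus divides $j2^e$, so the free positions form a union of such classes.

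For each $j$, all channels but at most one are full. The number of channels used is therefore at most $b^2\sum1/\tau_n+b\le b^2K'$. Every run of component $n$ has length at most $(1+\varepsilon)\tau_n$, so its average age is at most $((1+\varepsilon)\tau_n+1)/2\le(1+2\varepsilon)\tau_n/2$. Unused probes go to the lowest-numbered components not yet probed in that slot, which can only reduce ages. ∎

## IV. The Price under Arbitrary Attack Laws

In this section, we show that the queue policy of [1] essentially cannot be improved when nothing is known about the law. We use the following result.

**Fact** ([1, Lemma 3 and Theorem 3]). If all components have the same law and the same cost, then always probing $K$ components with the largest probabilities of being abnormal minimizes the expected total cost over every finite horizon.

**Theorem 1.** (a) Suppose that $K$ divides $N$. Let $\bar c$ be the mean cost and $\underline c$ the mean of the $K$ smallest costs. Then
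$$\bar c/\underline c\;\le\;\Gamma_1(\mathcal P_{\rm all};c)\;\le\;\Gamma_1^\circ(\mathcal P_{\rm all};c)\;\le\;\bar c/c_N .$$
Round robin in a uniformly random order achieves the upper bound. In particular, the price is exactly $\bar c/c_N$ when $K=1$, and
$$(1-K/N)\Delta\le\Gamma_1(\mathcal P_{\rm all})\le\Gamma^\circ_1(\mathcal P_{\rm all})\le\Delta .$$

(b) For every $s$, we have $\Gamma^\circ_s(\mathcal P_{\rm all})\le2\Delta^{1/s}$. If $M$ is a multiple of $d^s$, where $d=2(s+1)$, then $\Gamma_s(\mathcal P_{\rm all})\ge(\Delta^{1/s}-d)/d^2$.

*Proof.* (a) Round robin cycles through $M$ fixed groups of size $K$. In the first cycle it probes components of effective age $t$, the largest possible. Afterwards it probes components of effective age at least $M-1$, while all others have effective age at most $M-1$.

By the Fact, its cost $V$ under unit costs is optimal for strictly increasing $p$. By continuity in $p(1),\dots,p(T)$, the same holds for all $p$. Hence $J^*\ge c_NV$. With a uniformly random order, every component has $J_n=V/N$, so $J=\bar cV$. This proves the upper bound.

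Now let $\pi$ have a finite ratio. Under $p(t)=\eta\mathbf 1\{t>M\}$, round robin has cost zero, so $\pi$ does too. Lemma 3 with $\eta<1/(KT)$ shows that, almost surely, no age under $\pi^\circ$ ever exceeds $M$. Any $M$ consecutive slots contain only $N$ probes. Thus $\pi^\circ$ probes each component exactly once every $M$ slots.

Next take $p(t)=\eta\mathbf 1\{t\ge M\}$. Under $\pi^\circ$, each component reaches age $M$ at least $T/M-2$ times. Therefore
$$J(\pi)\ge(1-KT\eta)\,\eta\,(T/M-2)\,N\bar c .$$
An informed policy can ignore the $K$ cheapest components and cycle through the rest with period $M-1$. This gives $J^*\le\eta TK\underline c$. Letting $\eta\to0$ and then $T\to\infty$ proves the lower bound. For the last claim, give $K$ components cost $1$ and the others cost $\Delta$.

(b) Put $\gamma=\Delta^{1/s}$. Split the components into $s$ bands of spread at most $\gamma$, and cycle through each band with $K$ probes per slot. A band with fewer than $K$ components is probed entirely, and spare probes are used arbitrarily. The $j$-th smallest age in a band is then at most $\min\{t,\lceil j/K\rceil\}$. By Lemma 2(a), the value of $\hat J$ is at most $\gamma$ times that of any policy with $K$ probes. Lemma 1 gives the ratio $2\gamma$.

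For the lower bound, assume $\gamma>d$. Let $L_k=Md^{k-s}$ for $0\le k\le s$, and let $L_{-1}=0$. Class $k$ consists of the components $KL_{k-1}<n\le KL_k$, each of cost $\gamma^{-k}$. Given $\pi$ and $T$, some class $k$ receives at most $sKT/(s+1)$ probes from $\pi^\circ$ in expectation.

Each run contains at most $L_k$ slots of age at most $L_k$. The expected number of pairs $(n,t)$ with $n$ in class $k$ and $h^\circ_n(t)>L_k$ is thus at least
$$TKL_k\Big(1-\frac1d\Big)-L_k\Big(\frac{sKT}{s+1}+N\Big)=L_k\Big(\frac{KT}d-N\Big).$$
Under $p(t)=\eta\mathbf 1\{t>L_k\}$, each such pair adds $\eta\gamma^{-k}$ to $\hat J(\pi^\circ)$. Cycling through the first $KL_k$ components gives
$$J^*\le\eta T\sum_{j>k}KL_j\gamma^{-j}\le\eta TKL_k\gamma^{-k}\frac d{\gamma-d}.$$
Apply Lemma 3, and let $\eta\to0$ and then $T\to\infty$. ∎

## V. The Price under Concave Attack Laws

In this section, we determine the price for concave laws, including its leading constant.

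**Theorem 2.** Let $X=\min\{N/K,\sqrt\Delta\}$ and $u=(\ln X)/s$. As $u\to\infty$, uniformly in $N,K,\Delta,s$, both $\Gamma_s(\mathcal P_{\rm con})$ and $\Gamma^\circ_s(\mathcal P_{\rm con})$ equal
$$\Big(1+O\Big(\frac{\ln\ln u}{\ln u}\Big)\Big)\frac u{\ln u}.\tag{3}$$
For all parameter values, both are $O(1+u)$. A deterministic periodic schedule achieves the upper bounds. The lower bound uses only laws that satisfy C1.

The value $\ln X/\ln\ln X$ for $s=1$ comes from a balance. If the probes are shared among $R$ groups, some group is slowed down by a factor $R$. A concave law can make that group dominate the cost when consecutive groups differ in scale by somewhat more than $R$. There is room for $R$ such groups when $R^R$ is roughly $X$. The next two lemmas make both directions precise.

### A. A Schedule for All Concave Laws

For $\rho\ge1$, call a nonempty set $B$ of components *$\rho$-balanced* if
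$$\sum_{n\in B}c_n\min\{n,|B|\}\ge\frac{|B|\,C(B)}{2\rho}.\tag{4}$$
We need two kinds of balanced sets.

*Sets of similar rank.* If $B\subseteq(K\rho^{i-1},K\rho^i]$, then each $n\in B$ exceeds $|B|/\rho$. Hence (4) holds.

*Sets of similar cost.* Suppose the costs in $B$ are $c_{(1)}\ge\dots\ge c_{(m)}$ with $c_{(1)}\le\rho^2c_{(m)}$. The left side of (4) is at least $Z=\sum_jjc_{(j)}$. We have $Z\ge c_{(m)}m^2/2$, and also
$$C(B)^2\le2\sum_jc_{(j)}\sum_{i\le j}c_{(i)}\le2c_{(1)}Z .$$
The geometric mean of these two lower bounds on $Z$ gives (4).

**Lemma 5.** Let $b\ge3$ and $R\ge1$ be integers. Suppose that $B_+=\{n:bK<n\le N\}$ is partitioned into at most $R$ blocks, each $\rho$-balanced. Then some deterministic periodic schedule with $sK$ probes per slot has ratio at most
$$(1+O(1/b))\,R/s+2b^3+8\rho b$$
on $\mathcal P_{\rm con}$.

*Proof.* Put $\varepsilon=1/b$ and $r=R/s$. Set $\tau_n=b^3$ for $n\le bK$. For $n$ in a block $B$, set
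$$\tau_n=b^3+\frac{r\,A(B)}{(1-2\varepsilon)K\sqrt{c_n}}.$$
Then $\sum_n1/\tau_n\le\varepsilon^2K+R(1-2\varepsilon)K/r\le(1-\varepsilon)sK$. Let $\sigma$ be the schedule given by Lemma 4, and put
$$r'=\frac{(1+2\varepsilon)(1+3\varepsilon/2)}{1-2\varepsilon}\,r .$$

Fix $T$ and $L\in\{1,\dots,T\}$. Let $H^\sigma_L$ refer to $\sigma$, and let $H_L$ refer to an arbitrary sequence with $K$ probes per slot. We claim that
$$H^\sigma_L\le r'\big(H_L(B_+)-TC(B_+)\big)+\big(2\varepsilon r'+b^3+4\rho b\big)H_L .\tag{5}$$
If $L<b$, then $H_L^\sigma\le bTC\le bH_L$, and (5) holds. Assume $L\ge b$. Call a block *small* if $|B|\le\varepsilon KL$, and *large* otherwise.

For a small block, (2) with $v\le KT$ gives $H_L(B)\ge TA(B)^2/((2+3\varepsilon)K)$. Lemma 4 then gives
$$H^\sigma_L(B)\le b^3TC(B)+\frac{1+2\varepsilon}{1-2\varepsilon}\cdot\frac{rTA(B)^2}{2K}\le b^3TC(B)+r'H_L(B).$$

For a large block, $\min\{n/K,L\}\ge\varepsilon L\min\{n,|B|\}/|B|$. By (4),
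$$H^\sigma_L(B)\le TLC(B)\le2\rho b\,T\sum_{n\in B}c_n\min\{n/K,L\}.$$
By (1), the large blocks together contribute at most $4\rho bH_L$.

Each component $n\le bK$ contributes at most $b^3Tc_n$. Adding all contributions and using $TC\le H_L$, we obtain
$$H_L^\sigma\le r'H_L(B_+)+(b^3+4\rho b)H_L .$$
Since $L\ge b$, inequality (1) also gives $TC(B_+)\le2\varepsilon H_L$. This proves (5).

Now let $p$ be concave, and put $\delta_j=p(j)-p(j-1)$. Set $\mu_L=\delta_L-\delta_{L+1}$ for $L<T$, and $\mu_T=\delta_T$. These weights are nonnegative, their sum is $p(1)$, and
$$p(t)=\sum_{L=1}^T\mu_L\min\{t,L\}\qquad(t\le T).$$
Apply (5) to the probes of an optimal informed policy $\pi^*$. Multiply by $\mu_L$, sum over $L$, and take expectations. This gives
$$\hat J(\sigma)\le r'\sum_{n\in B_+}c_n\big(\hat J_n(\pi^*)-Tp(1)\big)+\big(2\varepsilon r'+b^3+4\rho b\big)\hat J(\pi^*).$$
By Lemma 1, $J(\sigma)\le\big((1+4\varepsilon)r'+2b^3+8\rho b\big)J^*$. ∎

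### B. A Lower Bound for All Policies

The hard laws have the form $\eta(1-(1-q)^t)$ and satisfy C1. Under such a law, a reset leaves the component vulnerable with probability $\eta$, and a vulnerable component is compromised with probability $q$ in each slot.

**Lemma 6.** Let $b\ge3$ and $R\ge s$ be integers. Put $\varepsilon=1/b$, $r=R/s$ and $\rho=\lceil4rb^5\rceil$, and suppose $N\ge K\rho^R$. There are a cost vector with $R$ distinct values and spread at most $\rho^{2R}$, and rates $q_1,\dots,q_R\in(0,1)$, with the following property. For every sufficiently large $T$ and every prior-free $\pi$ with $sK$ probes per slot, one of the laws
$$p_k(t)=\eta\big(1-(1-q_k)^t\big),\qquad\eta=\frac{\varepsilon}{sKT},$$
gives $J(\pi)\ge(1-O(\varepsilon))\,rJ^*$. If $\pi$ is open-loop, the same holds with $\eta=1$.

*Proof.* Let $m=\lfloor N/(2\rho^{R-1})\rfloor$, so that $m\ge b^3K$. Form classes $B_1,\dots,B_R$. For $k<R$, class $B_k$ has size $n_k=m\rho^{k-1}$. The last class contains the remaining $n_R\ge m\rho^{R-1}$ components.

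Give each component of $B_k$ the cost $b^{2k}/n_k^2$. Then $A(B_k)=b^k$ and $C(B_k)=b^{2k}/n_k$. The costs strictly decrease with $k$, and their spread is at most $(N/m)^2\le(4\rho^{R-1})^2\le\rho^{2R}$. Define
$$L_k=\frac{b\,r\,n_k}K,\qquad q_k=\frac\varepsilon{L_k},\qquad U_k=\frac{\eta q_kT\,b^{2k}}{2K},$$
and take $T\ge L_R$. From $1-(1-q)^t\ge1-e^{-qt}$ and $1-e^{-x}\ge x(1-x/2)$, we obtain the left half of
$$(1-\varepsilon)\,\eta q_k\min\{t,L_k\}\le p_k(t)\le\eta\min\{q_kt,1\}.\tag{6}$$
The right half follows from Bernoulli's inequality.

*The informed cost.* Under $p_k$, give each component of $B_j$ with $j\le k$ the target
$$\tau=\frac{n_jb^{k-j}}{(1-\varepsilon)^2K}\ge b^3 .$$
The reciprocals of all these targets sum to at most $(1-\varepsilon)^2K\sum_{i\ge0}\varepsilon^i=(1-\varepsilon)K$. By Lemmas 1 and 4 and by (6), class $B_j$ then costs at most $U_k(1+2\varepsilon)\varepsilon^{k-j}/(1-\varepsilon)^2$.

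The classes with $j>k$ get no targets. Even if they are never probed, they cost at most
$$\eta T\sum_{j>k}\frac{b^{2j}}{n_j}\le\eta T\,\frac{b^{2k}}{n_k}\cdot\frac{2b^2}\rho=U_k\,\frac{4rb^4}\rho\le\varepsilon U_k .$$
Therefore
$$J^*\le\Big(\frac{1+2\varepsilon}{(1-\varepsilon)^3}+\varepsilon\Big)U_k.\tag{7}$$

*The prior-free cost.* The distribution of the probes of $\pi^\circ$ does not depend on the law. Choose a class $B_k$ that receives at most $sKT/R=KT/r$ of these probes in expectation. By (2), the ages under $\pi^\circ$ satisfy
$$\mathbb EH_{L_k}(B_k)\ge\frac{rT\,b^{2k}}{(2+3\varepsilon)K}.$$
By (6), under $p_k$ we have
$$\sum_{n\in B_k}c_n\hat J_n(\pi^\circ)\ge\frac{1-\varepsilon}{1+3\varepsilon/2}\,rU_k.\tag{8}$$

If $\eta=\varepsilon/(sKT)$, Lemma 3 shows that $J(\pi)$ is at least $1-\varepsilon$ times the right side of (8).

If $\pi$ is open-loop and $\eta=1$, then $\pi=\pi^\circ$. By the last part of Lemma 1, passing from $\hat J_n$ to $J_n$ in (8) loses at most $Tq_kC(B_k)\le2\varepsilon^3U_k$.

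Since $r\ge1$, both cases give $J(\pi)\ge(1-O(\varepsilon))rU_k$. Comparing with (7) completes the proof. ∎

### C. The Sharp Price and Its Scope

*Proof of Theorem 2.* Let $\rho\ge2$. Group the components by rank if $X=M$, and by cost otherwise. In either case, $B_+$ is partitioned into at most $R=\lfloor\ln X/\ln\rho\rfloor+1$ blocks that are $\rho$-balanced, and $R/s\le u/\ln\rho+1$. Lemma 5 with $b=3$ and $\rho=2$ gives the bound $O(1+u)$.

For large $u$, take $b=\lceil\ln u\rceil$ and $\rho=u/b^3$. Then $\ln\rho=\ln u-O(\ln\ln u)$ and $2b^3+8\rho b=O(u/\ln^2u)$. Lemma 5 gives the upper bound in (3).

For the lower bound, keep $b=\lceil\ln u\rceil$, and set $\rho_0=\lceil4ub^5\rceil$ and $R=\lfloor\ln X/\ln\rho_0\rfloor$. For large $u$,
$$1\le u/\ln\rho_0-1\le R/s\le u .$$
The parameter $\rho$ of Lemma 6 is thus at most $\rho_0$, so $\rho^R\le X$. It follows that $N\ge K\rho^R$ and $\rho^{2R}\le\Delta$. Since $\ln\rho_0=\ln u+O(\ln\ln u)$, Lemma 6 gives the lower bound in (3). ∎

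The result of [1] concerns a single cost value. The same two lemmas describe the effect of each further value.

**Corollary 1.** The supremum of $\Gamma_1(\mathcal P_{\rm con};c)$ over all networks with $R$ distinct costs lies between $R$ and $R+O(R^{3/4})$.

*Proof.* For the lower bound, let $b\to\infty$ in Lemma 6. For the upper bound, apply Lemma 5 to the blocks of equal cost, with $\rho=1$ and $b=\max\{3,\lceil R^{1/4}\rceil\}$. ∎

In Lemma 6, an adaptive policy is unlikely to see an alarm before the horizon ends. The next two remarks show that the bound also applies in some settings with unlimited data.

*Remark 1 (past records).* The proof uses the laws only through (6), which the concave laws $\eta\min\{q_kt,1\}$ also satisfy. For $k<R$ we have $1/q_k\le b^2rM/(2\rho)\le M/4$, so these laws all equal $\eta$ from age $M/4$ on. After its first cycle, the queue policy of [1] probes only at effective ages at least $\lfloor M\rfloor-1$. Its record of alarms from then on has the same distribution under all $R-1$ laws, and can be treated as part of the seed. Using only these laws replaces $r$ by $(R-1)/s$ in the conclusion. Hence the lower bound in (3) on $\mathcal P_{\rm con}$ survives even if the IDS is first given an arbitrarily long record of this kind.

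*Remark 2 (policies that forget).* Suppose that each action depends only on the slot, the seed and the alarms of the last $w$ slots. Take $\eta=\varepsilon/(sK(w+\lceil L_R\rceil))$. Given the seed, with probability at least $1-\varepsilon$ there is no alarm in the $w+\lceil L_R\rceil$ slots before $t$. On that event, $\min\{a_n(t),L_k\}=\min\{h_n^\circ(t),L_k\}$. Together with (6), this replaces Lemma 3, and $\eta$ no longer depends on $T$. Some $k$ is chosen for infinitely many $T$, and the schedule behind (7) does not depend on $T$. For such policies, the lower bound therefore also holds for the long-run average cost $\limsup_TJ/T$.

## VI. The Value of Feedback under Markovian Attacks

In this section, we show that observations remove the unbounded price when attacks are i.i.d. A Markovian law has only one time scale, $1/q$, and the waiting time for an alarm estimates it.

**Theorem 3.** (a) As $u\to\infty$, the open-loop price $\Gamma^\circ_s(\mathcal P_{\rm iid})$ is given by (3). The lower bound also holds for the long-run average cost.

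(b) For all $N$, $K$ and $\Delta$, we have $\Gamma_1(\mathcal P_{\rm iid})\le140$. This is achieved by a randomized policy that uses no observations other than the first two alarms of component $1$.

*Proof.* (a) The upper bound follows from Theorem 2. For the lower bound, use Lemma 6 with $\eta=1$ and the parameters from the proof of Theorem 2. Some $k$ is chosen for infinitely many $T$, which gives the long-run statement as in Remark 2.

(b) For real $\ell\ge1$, define
$$G(\ell)=\min\Big\{\sum_n\frac{c_n}{z_n}\;:\;\frac1\ell\le z_n\le1,\ \ \sum_n\Big(z_n-\frac1\ell\Big)\le K\Big\}.$$
By the Lagrange conditions, the minimizer is
$$z_n(\ell)=\min\big\{1,\max\{1/\ell,\theta\sqrt{c_n}\}\big\},$$
where $\theta\in(0,\infty]$ is the largest value that satisfies the sum constraint. For fixed $\theta$, each $z_n-1/\ell$ is nondecreasing in $\ell$. Hence $\theta$ and every $z_n(\ell)$ are nonincreasing in $\ell$, and $G$ is nondecreasing. For $\ell\ge L$, the vector $(L/\ell)z(L)$ is feasible for $G(\ell)$. Thus
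$$G(\ell)\le\max\{1,\ell/L\}\,G(L)\qquad(\ell,L\ge1).\tag{9}$$

Fix $q$ and $T$, and put $L=\min\{T,1/q\}$. We first bound the informed cost.

**Lemma 7.** $J^*\ge qT\,G(L)/10$.

*Proof.* Let $x_nT$ be the expected number of probes of $n$ under an optimal policy, so that $\sum_nx_n=K$. We have $p(t)\ge(1-1/e)\,q\min\{t,L\}$. Applying (2) to $B=\{n\}$ gives
$$\hat J_n\ge\frac{(1-1/e)\,qT}{2x_n+3/L}\ge\frac{qT}{5(x_n+1/L)}.$$
Also $\hat J_n\ge qT$. By Lemma 1, $J_n\ge qT/(10z_n)$ with $z_n=\min\{1,x_n+1/L\}$. This vector $z$ is feasible for $G(L)$. ∎

*The policy.* Round $j$ consists of slots $2j-1$ and $2j$. In each odd slot, probe components $1,\dots,K$. Let $Y$ be the round in which component $1$ raises its second alarm. The number $\ell_j=\min\{j,Y\}$ is known after slot $2j-1$.

In slot $2j$, use fresh randomness to probe a $K$-subset of $\{2,\dots,N\}$ that contains each $n\ge2$ with probability at least $z_n(\ell_j)-1/\ell_j$. Such a distribution exists because these numbers lie in $[0,1]$ and sum to at most $K\le N-1$.

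*The estimate.* Each probe of component $1$ is an alarm with conditional probability $p(1)=q$ or $p(2)\le2q$. Thus $Y$ lies stochastically between the times of the second success in Bernoulli trials with these two parameters. It follows that
$$\mathbb EY\le\frac2q,\qquad\mathbb E\frac1Y\le\sum_{j\ge2}\frac{j-1}{j}\,p(2)^2\big(1-p(2)\big)^{j-2}\le2q.\tag{10}$$
Component $1$ is probed at fixed times. Hence $Y$ is independent of the seed and of the attacks on the other components.

*The cost.* Fix $n\ge2$. Let $y_t=\Pr(S_n(t)=1\mid Y)$, $w_j=\max\{y_{2j-1},y_{2j}\}$ and $\zeta_j=z_n(\ell_j)$. We have $y_1=q$ and $y_{t+1}\le y_t+q$. Given $Y$, the probes of slot $2j$ are independent of $S_n(2j)$. Therefore
$$w_{j+1}\le\big(1-\zeta_j+1/\ell_j\big)w_j+2q .$$
For $j\le T$ we have $w_j\le\min\{1,2qj\}\le2q\min\{j,L\}$, so $w_j/\ell_j\le2q\max\{1,L/Y\}$. With $\kappa=1+\max\{1,L/Y\}$, we obtain
$$w_{j+1}\le(1-\zeta_j)w_j+2q\kappa .$$
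Since $w_1\le2q$ and $\zeta_j\in(0,1]$ is nonincreasing, induction gives $w_j\le2q\kappa/\zeta_j\le2q\kappa/\zeta_T$ for all $j\le T$.

Component $1$ always has age at most $2$, so $J_1\le2qT$. Summing over the components and using (9), we get
$$J\le2qT\,\mathbb E\big[\kappa\,G(\ell_T)\big]\le2qT\,G(L)\,\mathbb E\big[\kappa\max\{1,\ell_T/L\}\big].$$
The last random variable equals $1+L/Y$ if $Y<L$, and $2\ell_T/L$ otherwise. By (10), $\mathbb E[L/Y]\le2$ and $\mathbb E\ell_T\le\min\{T,2/q\}\le2L$. Its expectation is therefore at most $1+2+4=7$. Lemma 7 now gives $J\le14qT\,G(L)\le140J^*$. ∎

## VII. Examples

In this section, we compare Theorem 2 with the two standard prior-free rules.

Let $1\le L\le M$. Give $K$ components cost $1$ and the other components cost $1/(ML)$. Take the concave law $p(t)=\min\{t/L,1\}$. Probing only the expensive components shows that $J^*\le2KT/L$.

Suppose that a policy spends at most a fraction $1/L$ of its probes on the expensive components. For $T\ge L$, Lemma 1 and (2) give
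$$J\ge\frac1{2L}\cdot\frac{TK^2}{5K/L}=\frac{KT}{10}.$$
Its ratio is then at least $L/20$.

Round robin spends the fraction $1/M$ on these components when $T$ is a multiple of $N$. Taking $L=M$ shows that its ratio is at least $M/20$.

For the square-root rule, take $L=M^{1/3}$. The fraction it spends is $K/(K+(N-K)M^{-2/3})\le M^{-1/3}$, so its ratio is at least $M^{1/3}/20$.

The schedule of Lemma 5 reduces these polynomial losses to $(1+o(1))\ln M/\ln\ln M$ for every cost vector.

## VIII. Applications to Queuing Networks and Age of Information

The queuing network of [1, Sec. VII] has $N$ buffers that are either empty or full, and $K$ servers that clear them. With i.i.d. batch arrivals at a common unknown rate, it is our Markovian model. By Theorem 3, unequal holding costs can force every fixed polling schedule to lose a factor $(1-o(1))\ln X/\ln\ln X$ in long-run average cost. Observing two arrivals at one buffer suffices for a constant factor.

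The quantity $\hat J$ is the weighted age penalty of $N$ sources that share $K$ reliable channels, as in [4] for $K=1$. The proofs of Lemmas 5 and 6 bound $\hat J$ directly, and ratios of $\hat J$ are unchanged when the penalty is rescaled. Suppose that one schedule must serve every common nondecreasing concave penalty that vanishes at zero. Its best worst-case ratio is then $(1+o(1))\ln X/\ln\ln X$. A scheduler that never observes the penalty is open-loop, so here the lower bound also holds in the long run.

## IX. Conclusion

We have determined how far the prior-free optimality theorem of Liu and Zhao extends to unequal costs under a common attack law. For arbitrary laws and $K$ dividing $N$, their cost-blind policy is essentially the best possible. Concavity lowers the price to $(1+o(1))\ln X/\ln\ln X$, which adaptivity cannot improve uniformly over horizons. For Markovian attacks, adaptivity lowers it to a constant. We have not optimized the bound $140$, and the exact value of that constant remains open.

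## References

[1] K. Liu and Q. Zhao, "Dynamic intrusion detection in resource-constrained cyber networks," *Proc. IEEE ISIT*, 2012. Numbering follows arXiv:1112.0101.

[2] K. Liu, R. Weber, and Q. Zhao, "Indexability and Whittle index for restless bandit problems involving reset processes," *Proc. IEEE CDC-ECC*, pp. 7690–7696, 2011.

[3] Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, "Age-optimal updates of multiple information flows," arXiv:1801.02394, 2018.

[4] V. Tripathi and E. Modiano, "A Whittle index approach to minimizing functions of age of information," arXiv:1908.10438, 2019.

[5] E. Cohen, A. Hassidim, H. Kaplan, Y. Mansour, D. Raz, and Y. Tzur, "Probe scheduling for efficient detection of silent failures," arXiv:1302.0792, 2013.

[6] A. Mahmoody, E. M. Kornaropoulos, and E. Upfal, "Optimizing static and adaptive probing schedules for rapid event detection," arXiv:1509.02487, 2015.

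[7] U. Upadhyay, R. Busa-Fekete, W. Kotłowski, D. Pál, and B. Szörényi, "Learning to crawl," arXiv:1905.12781, 2019.

[8] V. Tripathi and E. Modiano, "An online learning approach to optimizing time-varying costs of AoI," *Proc. ACM MobiHoc*, 2021.

[9] L. Epstein, A. Levin, A. Marchetti-Spaccamela, N. Megow, J. Mestre, M. Skutella, and L. Stougie, "Universal sequencing on an unreliable machine," *SIAM J. Comput.*, vol. 41, no. 3, pp. 565–586, 2012.

[10] A. Goel and D. Estrin, "Simultaneous optimization for concave costs: single sink aggregation or single source buy-at-bulk," *Proc. ACM-SIAM SODA*, pp. 499–505, 2003.

[11] A. Goel and I. Post, "One tree suffices: a simultaneous O(1)-approximation for single-sink buy-at-bulk," arXiv:1004.2291, 2010.

[12] E. Cohen, O. Geri, and R. Pagh, "Composable sketches for functions of frequencies: beyond the worst case," arXiv:2004.04772, 2020.

[13] A. Bar-Noy and R. E. Ladner, "Windows scheduling problems for broadcast systems," *SIAM J. Comput.*, vol. 32, no. 4, 2003.

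[14] L. Gąsieniec, R. Klasing, C. Levcopoulos, A. Lingas, J. Min, and T. Radzik, "Bamboo garden trimming problem (perpetual maintenance of machines with different attendance urgency factors)," *Proc. SOFSEM*, 2017.
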